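# A Short Proof of the Path-Deviation Bound for Sparse Guidance in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse guidance steers a diffusion sampler toward a reward at only a few denoising steps. Kim, Lee, Choi and Kim (2026) choose these steps by minimizing an upper bound on the $\ell_1$ deviation from full guidance. They prove the bound by passing to the joint law of two states and applying a conditional mean-absolute-deviation inequality. We give a proof that needs neither step and has no auxiliary lemma. Replacing one value function by its upper bound shows that the sparse marginal, multiplied by the normalized value, lies below the target marginal at every state. Summing over states gives the theorem, with the same hypotheses and constant. The argument also covers certain inexact guidance steps, and a two-state example shows that the constant is optimal for every schedule that skips a step.

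## 1 Introduction

Sequential Monte Carlo (SMC) guidance lets a pretrained diffusion model sample from a reward-tilted distribution without retraining. Each guided step calls a reward model, so it is attractive to guide only at a small set $\mathcal G$ of timesteps.

The VISTA scheduler of Kim et al. [1] selects $\mathcal G$ on the basis of their main theorem [1, Theorem 4.3]. It bounds the average distance between the sparsely guided marginals $\pi_t^{\mathcal G}$ and the fully guided marginals $\pi_t^*$ in terms of expectations of the value functions $V_t$. Their proof estimates how much the value fluctuates between the last guided step and the current one.

We show that no fluctuation estimate is needed. If the exponentiated reward is at most $R_{\max}$, the definitions give

$$
\frac{V_t(x)}{R_{\max}}\,\pi_t^{\mathcal G}(x)\;\le\;\pi_t^*(x)\qquad\text{for every state }x. \tag{1}
$$

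The left side lies below both distributions, and its total mass is exactly the value statistic in the theorem.

This note makes two contributions.

1. **A direct proof.** We derive the full theorem from (1). The complete argument, in Appendix A.1, has two displayed formulas.
2. **Scope and sharpness.** The same proof applies whenever the law at the last guided step obeys a density bound, even if it is not the exact target. We also show that the constant cannot be lowered. Neither fact is needed for the theorem.

## 2 Related Work

**Guarantees for SMC Guidance.** Recent work bounds the error caused by finitely many particles or approximate value functions [2, 3, 4]. The question here is the error caused by skipping guidance in the idealized sampler. Its formulation, the definitions below and Theorem 4.3 are due to Kim et al. [1].

**Minorization and Rejection Sampling.** Our tools are classical. Bounding total variation through a measure lying below both distributions is the idea behind Doeblin's minorization condition; see [5]. Keeping a sample with probability proportional to a bounded weight is von Neumann's rejection method [6]. The link between acceptance probability and total variation also underlies speculative decoding [7]. That a Markov kernel preserves a density bound is familiar from warm starts for random walks [8]. What we add is the observation that these ideas give (1), and that (1) gives the VISTA bound. We invoke no result from these works.

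**The Earlier Proof.** The only earlier proof we know is in [1, Appendix B.3]. With $s$ the last guided step and $Z$ the normalizing constant, it first bounds the distance at time $t$ by $Z^{-1}\mathbb E|V_t(x_t)-V_s(x_s)|$. It then conditions on $x_s$ and applies a separately proved lemma: $\mathbb E|X-\mu|\le2\mu(1-\mu/M)$ for $X\in[0,M]$ with mean $\mu$. This lemma is an instance of the Edmundson–Madansky chord bound for convex functions [9]. A change of measure completes the proof. Table 1 compares the two arguments.

*Table 1. Ingredients of the two proofs.*

| Ingredient | Kim et al. [1] | This note |
|---|:-:|:-:|
| The bounds $0\le V_t\le R_{\max}$ | used | used |
| Composition of transition kernels | used | used |
| A zero-sum quantity has equal positive and negative mass | used | used |
| Triangle inequality, passing to pairs $(x_s,x_t)$ | used | not needed |
| Mean-absolute-deviation lemma and its chord bound | used | not needed |
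| Change of measure for a second moment | used | not needed |

## 3 Preliminaries

### 3.1 Reference Process

Let $\mathcal X$ be finite or countable. The pretrained model is a Markov chain $x_T,x_{T-1},\dots,x_0$ on $\mathcal X$. Write $p_t$ for the law of $x_t$. For $t\le s$, write $p_{t|s}(x\mid y)$ for the probability of moving from $y$ at time $s$ to $x$ at time $t$. In particular, $p_{t|t}$ is the identity kernel.

### 3.2 Full-Guidance Path

Let $R$ be a bounded positive function on $\mathcal X$. In applications $R=\exp(r/\alpha)$, for a reward $r$ and a temperature $\alpha$. Set

$$
V_t(x):=\sum_z p_{0|t}(z\mid x)R(z),\qquad Z:=\sum_z p_0(z)R(z).
$$

**Definition 3.1.** The **full-guidance path** consists of the distributions $\pi_t^*(x):=V_t(x)p_t(x)/Z$, for $0\le t\le T$.

Each has mass one, because $\sum_x p_t(x)p_{0|t}(z\mid x)=p_0(z)$.

## 4 Path Deviation by Pointwise Domination

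### 4.1 Sparse guidance and its deviation

A schedule is a subset $\mathcal G$ of $\mathcal T:=\{0,\dots,T-1\}$. Time runs downward, so the last guided step as seen from time $t$ is

$$
\lceil t\rceil:=\min\{s\in\mathcal G\cup\{T\}:s\ge t\}.
$$

**Definition 4.1.** The **reduced-guidance path** starts from the target at time $\lceil t\rceil$ and then follows the reference chain:

$$
\pi_t^{\mathcal G}(x):=\sum_y\pi^*_{\lceil t\rceil}(y)\,p_{t|\lceil t\rceil}(x\mid y).
$$

**Definition 4.2.** The **total deviation** of $\mathcal G$ is

$$
\mathbf{TD}(\mathcal G):=\frac1T\sum_{t\in\mathcal T}\|\pi_t^*-\pi_t^{\mathcal G}\|_1 .
$$

### 4.2 The upper bound

**Theorem 4.3** (Kim et al. [1]). *If $0<R\le R_{\max}<\infty$, then every schedule $\mathcal G\subseteq\mathcal T$ satisfies*

$$
\mathbf{TD}(\mathcal G)\le\mathbf{UTD}(\mathcal G):=\frac2T\sum_{t\in\mathcal T\setminus\mathcal G}\left(1-\frac{\mathbb E_{\pi^*_{\lceil t\rceil}}[V_{\lceil t\rceil}]}{R_{\max}}\right).
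$$

Appendix A.1 contains the proof.

The argument gives each summand a meaning. Draw $x$ from $\pi_t^{\mathcal G}$ and keep it with probability $V_t(x)/R_{\max}$. By (1), the kept mass never exceeds the target, so only rejected mass can be misplaced. The summand is the probability of rejection.

The proof bounds each timestep separately. It therefore also gives the weighted form used in [1, Appendix C], in which the term for time $t$ on each side is multiplied by an arbitrary $\lambda(t)\ge0$.

### 4.3 Scope and sharpness

The proof uses only an upper bound on the law at the last guided step, so it yields a more general statement.

**Proposition 4.4.** *Assume $0<R\le R_{\max}<\infty$ and $t\le s$. Let $\mu$ be a probability distribution with $\mu\le R_{\max}\,p_s/Z$ pointwise, and put $\nu(x):=\sum_y\mu(y)p_{t|s}(x\mid y)$. Then*

$$
\|\pi_t^*-\nu\|_1\le2\left(1-\frac{\mathbb E_\mu[V_s]}{R_{\max}}\right).
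$$

*The hypothesis holds for every tempered law $\mu\propto V_s^\beta p_s$ with $0\le\beta\le1$.*

Although (1) comes from a crude estimate, the resulting constant is best possible.

**Proposition 4.5.** *For every $T\ge1$ and every schedule $\mathcal G\subsetneq\mathcal T$, there are two-state chains and positive rewards for which $\mathbf{TD}(\mathcal G)/\mathbf{UTD}(\mathcal G)$ is arbitrarily close to $1$.*

Both propositions are proved in Appendix A.2.

## 5 Limitation

Like the original theorem, these results concern idealized marginals and exact value functions. They do not control finite-particle error. The bound itself is unchanged, so the schedules that VISTA selects are unchanged too. Proposition 4.5 is a worst-case statement, and the bound may be loose for a particular model.

## 6 Conclusion

Skipping guidance can overweight a state $x$ by a factor of at most $R_{\max}/V_t(x)$. This follows in one line from the definitions, and summing it over states proves the path-deviation bound.

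## Appendix A: Theoretical Details

### A.1 The path-deviation bound

**Proof of Theorem 4.3.** Dividing $R$ and $R_{\max}$ by the same constant changes neither side, so take $R_{\max}=1$. Every value function then lies in $(0,1]$. Fix $t\in\mathcal T\setminus\mathcal G$ and put $s=\lceil t\rceil$. Since $V_s\le1$,

$$
\pi_t^{\mathcal G}(x)=\frac1Z\sum_y V_s(y)\,p_s(y)\,p_{t|s}(x\mid y)\;\le\;\frac{p_t(x)}{Z}. \tag{2}
$$

Multiplying by $V_t(x)$ gives $V_t\,\pi_t^{\mathcal G}\le\pi_t^*$, which is (1). Hence $\pi_t^{\mathcal G}-\pi_t^*$ is at most the nonnegative function $(1-V_t)\,\pi_t^{\mathcal G}$. Both distributions have mass one, so with $a_+:=\max(a,0)$,

$$
\tfrac12\|\pi_t^*-\pi_t^{\mathcal G}\|_1=\sum_x\big(\pi_t^{\mathcal G}(x)-\pi_t^*(x)\big)_+\;\le\;1-\mathbb E_{\pi_t^{\mathcal G}}[V_t]\;=\;1-\mathbb E_{\pi_s^*}[V_s]. \tag{3}
$$

The last equality holds because both expectations expand to $\sum_{y,x,z}\pi_s^*(y)\,p_{t|s}(x\mid y)\,p_{0|t}(z\mid x)\,R(z)$.

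For $t\in\mathcal G$ we have $\pi_t^{\mathcal G}=\pi_t^*$. Summing (3) over the other timesteps and multiplying by $2/T$ proves the theorem. ∎

### A.2 Scope and sharpness

**Proof of Proposition 4.4.** Take $R_{\max}=1$ as before. Applying $p_{t|s}$ to $\mu\le p_s/Z$ gives $\nu\le p_t/Z$, which is (2) with $\nu$ in place of $\pi_t^{\mathcal G}$. The derivation of (3) now applies with $(\mu,\nu)$ in place of $(\pi_s^*,\pi_t^{\mathcal G})$.

For the tempered law, $V_s\le V_s^\beta\le1$. Thus $\mathbb E_{p_s}[V_s^\beta]\ge\mathbb E_{p_s}[V_s]=Z$, and so $\mu=V_s^\beta p_s/\mathbb E_{p_s}[V_s^\beta]\le p_s/Z$. ∎

**Proof of Proposition 4.5.** Let $\tau:=\max(\mathcal T\setminus\mathcal G)$, so that $\lceil\tau\rceil=\tau+1$. On $\mathcal X=\{0,1\}$, let the chain stay at $0$ at all times above $\tau$, jump to a uniform state at time $\tau$, and remain there. Put $R(1)=R_{\max}=1$ and $R(0)=\varepsilon\in(0,1)$. Then $V_{\tau+1}=Z=(1+\varepsilon)/2$. For $u\le\tau$ we have $V_u=R$ and $\pi_u^*(1)=1/(1+\varepsilon)$.

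Every unguided time $t$ satisfies $t\le\tau$ and is of one of two kinds.

- If $\lceil t\rceil=\tau+1$, then $\pi_t^{\mathcal G}$ is uniform. This time contributes $(1-\varepsilon)/(1+\varepsilon)$ to $T\cdot\mathbf{TD}$ and $1-\varepsilon$ to $T\cdot\mathbf{UTD}$.
- If $\lceil t\rceil\le\tau$, then $\pi_t^{\mathcal G}=\pi_t^*$. This time contributes $0$ to $T\cdot\mathbf{TD}$ and $2\varepsilon(1-\varepsilon)/(1+\varepsilon)$ to $T\cdot\mathbf{UTD}$.

Let $k$ be the number of times of the first kind. Then $k\ge1$, since $\tau$ is one of them. As $\varepsilon\to0$, both $\mathbf{TD}(\mathcal G)$ and $\mathbf{UTD}(\mathcal G)$ tend to $k/T$, so their ratio tends to $1$. ∎
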